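\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathbf B}

\title[One-bit Phase Transition for Every Set]{Phase Transition in the One-bit Johnson-Lindenstrauss Lemma for Every Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The one-bit map $\B_m$ sends a point of the sphere to the signs of $m$ Gaussian measurements. Bah, Kagy and Smith showed that, on a set of orthogonal vectors, the probability that $\B_m$ is a $\delta$-RIP has a phase transition in $m$. We prove that it has one on every subset of the sphere, finite or infinite, in every dimension. If $m_*$ is the first $m$ at which the probability reaches $1/2$, the transition takes place within $O_\delta(\sqrt{m_*})$ measurements of $m_*$. Spherical caps show that this order is optimal. The same bound holds for the one-to-one property on separated sets, and for uniform recovery of an arbitrary signal class in one-bit compressed sensing.
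\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing, success tends to arrive abruptly as measurements are added. For linear Gaussian measurements this is a general theorem. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} showed that every convex cone has a critical number $m_*$ of measurements at which the kernel stops meeting it, and that the transition has width $O(\sqrt{m_*})$. One-bit sensing \cite{BB,JLBB} keeps only the sign of each measurement. The basic requirement is then the $\delta$-RIP: on a set $\X\subset\Sph^{N-1}$, the Hamming distances between bit strings should match the geodesic distances up to $\delta$.

Plan and Vershynin \cite{PV} showed that $m\ge C\delta^{-6}(1+w(\X)^2)$ bits suffice, where $w$ is the Gaussian width. Sharper upper and lower bounds are in \cite{OR,BL,DMS,DS}. These determine $m$ at best up to a constant factor, so they cannot detect a phase transition. Bah, Kagy and Smith \cite{BKS} found one when $\X$ consists of $n$ orthogonal vectors. Their transition occurs at $m\asymp_\delta\ln n$ and has width $O_\delta(\ln\ln n)$. The proof is a Poisson approximation, which uses the independence of the bit strings of orthogonal vectors.

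We remove every assumption on the set. Let $0<\delta<1$, let $\X\subset\Sph^{N-1}$ be arbitrary, and let $m_*$ be the first $m$ for which the probability $P_{\rm RIP}(m)$ of the $\delta$-RIP is at least $1/2$. Our main result, Theorem \ref{t:main}, gives for every $u\ge1$
\begin{align*}
P_{\rm RIP}(m)&\le e^{-u} &&\text{if } m\le m_*-C_\delta(\sqrt{m_*u}+u^7),\\
P_{\rm RIP}(m)&\ge 1-e^{-u} &&\text{if } m\ge m_*+C_\delta(\sqrt{m_*u}+u^7).
\end{align*}
The constant depends on $\delta$ alone, and the term $\sqrt{m_*u}$ is optimal. For $\delta<1/2$ we have $m_*\asymp_\delta1+w(\X)^2$, so the transition is sharp along every sequence of sets whose width tends to infinity. We do not compute $C_\delta$, and we do not claim that $u^7$ is optimal.

Concentration of the distortion does not give such a result, because the mean distortion might stay near $\delta$ over a long range of $m$. This happens in a very similar problem. The sets $\{a:a\cdot e_1>0,\ a\cdot x>0\}$, with $x$ a unit vector orthogonal to $e_1$, have Gaussian measure $1/4$. Among $m<N$ samples, their largest frequency is the frequency of $\{a\cdot e_1>0\}$. This exceeds $1/4+1/4$ with probability between $1/4$ and $1/2$, for every $m<N$. Our task is to exclude such a plateau for the wedges that define the Hamming distance. The RIP is also not monotone in $m$, so theorems on monotone properties do not apply.

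The closest work in method concerns the Ising perceptron, a monotone problem on the cube, where sharp thresholds are due to Talagrand \cite{Ta}, Xu \cite{Xu}, and Nakajima and Sun \cite{NS}. We borrow the strategy of bounding the effect of one constraint. Altschuler \cite{Alt} treats feasibility problems on general sets, and proves concentration of the margin rather than of the number of constraints. Our Lemma \ref{l:onerow} follows an idea of Aldous \cite{Ald}: a cover time is concentrated when its final stage is short.

Definitions and cited tools are in \S\ref{s:back}. The geometric core is \S\ref{s:gap}. It shows that a family of wedges which leaves a noticeable part of space uncovered cannot fit many random points. We use this for the one-to-one property in \S\ref{s:11}, for blocks of measurements in \S\ref{s:block}, and for the RIP in \S\ref{s:rip}. Optimality is proved in \S\ref{s:opt}.

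\section{Background}\label{s:back}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on their subscripts, and never on the dimension. We write $\gamma$ for standard Gaussian measure and $|\cdot|$ for the Euclidean norm.

\subsection*{The One-Bit Map}
Let $a_1,a_2,\dots$ be independent standard Gaussian vectors in $\RR^N$, called \emph{rows}, and let $\B_mx=(\operatorname{sgn}(a_i\cdot x))_{i\le m}$. Ties $a_i\cdot x=0$ may be broken in any way that gives $x$ and $-x$ opposite bits. The normalized Hamming metric is $d_H$, and the normalized geodesic metric is $d(x,y)=\pi^{-1}\arccos(x\cdot y)$. The map $\B_m$ is a \emph{$\delta$-RIP} on $\X$ if
\[
|d_H(\B_mx,\B_my)-d(x,y)|\le\delta\qquad\text{for all }x,y\in\X .
\]

\subsection*{Wedges, Gaps and Lifetimes}
The wedge $W_{xy}=\{a:(a\cdot x)(a\cdot y)<0\}$ has measure $d(x,y)$. A \emph{family} $T$ is a finite set of pairs of unit vectors. Put
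\[
E(T)=\RR^N\setminus\bigcup_{(x,y)\in T}W_{xy},\qquad T(a)=\{(x,y)\in T:a\in W_{xy}\}.
\]
We call the cone $E(T)$ the \emph{gap} of $T$. Let $T_0=T$ and $T_k=T_{k-1}(a_k)$. The \emph{lifetime} of $T$ and its mean are
\[
\zeta(T)=\min\{k\ge0:T_k=\emptyset\},\qquad\lambda(T)=\EE\,\zeta(T).
\]
Both increase with $T$, and $\lambda(T)<\infty$ if no pair is antipodal.

\subsection*{Gaussian Width}
For a set $S$ of unit vectors, $w(S)=\EE\sup_{x\in S}g\cdot x$, with $g$ standard Gaussian. The supremum has variance at most $1$, and differs from $w(S)$ by more than $t$ with probability at most $2e^{-t^2/2}$ \cite{BLM}. Also
\begin{equation}\label{e:union}
w(S_1\cup\dots\cup S_n)\le\max_iw(S_i)+\sqrt{2\ln n},\qquad \EE\sup_{x\in S}|g\cdot x|\le2w(S)+1 .
\end{equation}
The theorem of Plan and Vershynin \cite{PV} gives
\begin{equation}\label{e:PV}
\PP(\B_m\text{ is a $\delta$-RIP on }S)\ge1-2e^{-c\delta^2m}\quad\text{if }m\ge C\delta^{-6}(1+w(S)^2).
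\end{equation}
For an $\ell\times n$ standard Gaussian matrix $\Gamma$, Gordon's inequalities \cite{Go} give
\begin{equation}\label{e:Gordon}
\EE\inf_{x\in S}|\Gamma x|\ge\sqrt{\ell-1}-w(S),\qquad\EE\|\Gamma\|\le\sqrt\ell+\sqrt n .
\end{equation}

\subsection*{Hypercontractivity and Entropy}
The Ornstein-Uhlenbeck operator $\mathcal P_t$ multiplies the Hermite component of degree $j$ by $e^{-jt}$. If $g,g'$ are standard Gaussian vectors with correlation $\rho$, then \cite{Ne}
\begin{equation}\label{e:hyper}
\PP(g\in E,\ g'\in E)\le\gamma(E)^{2/(1+|\rho|)} .
\end{equation}
Borell's reverse inequality \cite{Bo} says that $\|\mathcal P_th\|_{-r}\ge\|h\|_r$ for $h\ge0$ and $r=\tanh t$. Carbery and Wright \cite{CW} proved that a nonzero polynomial $\psi$ of degree at most $2$ satisfies $\gamma(|\psi|\le s\|\psi\|_2)\le C\sqrt s$. Relative entropy satisfies
\begin{equation}\label{e:entropy}
\nu(F)\le\frac{D(\nu\|\gamma)+\ln2}{\ln(1/\gamma(F))}\qquad\text{for every Borel set }F .
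\end{equation}

\subsection*{Maximal and Martingale Inequalities}
If $(Z_\theta)$ is a measurable stationary process with values in $\{0,1\}$, the maximal ergodic inequality \cite{Kr} states that
\begin{equation}\label{e:max}
\PP\Big(\sup_{t>0}\frac1t\int_0^tZ_\theta\,d\theta>s\Big)\le\frac{\EE Z_0}{s}.
\end{equation}
Let $\Delta_i$ be martingale differences whose conditional variances have sum at most $v$. Pinelis \cite[Theorem 4.1]{Pi} proved that for $r\ge2$
\begin{equation}\label{e:Pinelis}
\Big\|\sum_i\Delta_i\Big\|_r\le C\sqrt{rv}+Cr\,\big\|\max_i|\Delta_i|\big\|_r .
\end{equation}
If also $\Delta_i\le1$, Freedman's inequality \cite{Fr} gives $\PP(\sum\Delta_i\ge t)\le e^{-t^2/(2v+2t)}$.

\subsection*{Sampling Without Replacement}
Let $H$ be the number of marked items in a uniform sample of size $k$, drawn without replacement. Then
\begin{equation}\label{e:hypergeo}
\PP(H\le\EE H-tk)\le e^{-2t^2k},\qquad\PP(H\ge\lfloor\EE H\rfloor)\ge\tfrac12 .
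\end{equation}
The first bound is Hoeffding's \cite{Ho}. The second holds for every sum of independent Bernoulli variables \cite{JS}, and $H$ has the law of such a sum \cite{VM}.

\section{A Bound for Wedges That Leave a Gap}\label{s:gap}

We show that a gap forces a short lifetime, whatever the dimension and the number of wedges.

\begin{theorem}\label{t:gap}
\textup{(a)} Let $u\ge1$. If every pair in $T$ has $d(x,y)\le1-\delta$, and $\gamma(E(T))\ge e^{-u}$, then
\[
\PP\big(\zeta(T)>C\delta^{-6}u^6\big)\le e^{-u}.
\]
\textup{(b)} For all $p,q\in(0,1)$ there is $\epsilon>0$ with the following property. If every pair in $T$ has $d(x,y)\le\epsilon$, and $\gamma(E(T))\ge p$, then
\[
\PP(\zeta(T)>k)\le q^k\qquad\text{for all integers }k\ge1/\epsilon .
\]
\end{theorem}

We first treat thick wedges, whose measure is bounded below. Thin wedges are then reduced to thick ones by restricting them to the span of a few rows.

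\subsection*{Thick Wedges}
The first lemma says that a set of large width has a point very close to a random hyperplane. The set need not be connected.

\begin{lemma}\label{l:steer}
Let $K\ge1$, let $k\ge1$ be an integer, and let $S$ be a finite set of unit vectors with $w(S)\ge13Kk$. Then
\[
\gamma\Big\{a:\min_{x\in S}|a\cdot x|>7K(3/4)^k\Big\}\le10k\,e^{-K^2/2}.
\]
\end{lemma}

\begin{proof}
Let $S'\subset S$ have width $w\ge4K$, and let $a$ be standard Gaussian. We claim that, except with probability $8e^{-K^2/2}$,
\begin{equation}\label{e:step}
w\big(\{x\in S':2K\le a\cdot x\le6K\}\big)\ge w-6K-1 ,
\end{equation}
the set on the left being nonempty. Take an independent Gaussian $g$, and $\theta\in(0,\pi/2]$ with $\sin\theta=4K/w$. The vectors $g'=g\cos\theta+a\sin\theta$ and $a'=a\cos\theta-g\sin\theta$ are independent. Let $x$ maximize $g'\cdot x$ on $S'$. Except with probability $4e^{-K^2/2}$, we have $|g'\cdot x-w|\le K$ and $|a'\cdot x|\le K$. In that case
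\[
a\cdot x=(g'\sin\theta+a'\cos\theta)\cdot x\in[2K,6K],\qquad
g\cdot x=(g'\cos\theta-a'\sin\theta)\cdot x\ge w-6K .
\]
By Markov's inequality, for all $a$ outside a set of measure $8e^{-K^2/2}$ this happens with probability more than $1/2$ over $g$. The mean and median of a variable of variance at most $1$ differ by at most $1$, so \eqref{e:step} follows.

Now write $a=\sum_{j\ge1}\sigma_jg_j$, with independent standard Gaussian $g_j$ and $\sigma_j=\frac{\sqrt7}3(3/4)^j$. The rescaled sums $r_j(x)=\sigma_j^{-1}\sum_{i\le j}\sigma_i\,g_i\cdot x$ satisfy $r_0=0$ and
\[
r_j(x)=\tfrac43r_{j-1}(x)+g_j\cdot x .
\]
We construct sets $S=S_0\supset\dots\supset S_k$, with $S_j$ depending on $g_1,\dots,g_j$, such that $|r_j|\le6K$ on $S_j$ and $w(S_j)\ge w(S)-9Kj$. Split $S_{j-1}$ by the sign of $r_{j-1}$ and keep the wider part. By \eqref{e:union} this costs at most $2$ in width. Apply \eqref{e:step} to $g_j$ if we kept the negative part, and to $-g_j$ otherwise. Since $[-8K,0]+[2K,6K]=[-6K,6K]$, this gives $S_j$.

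The construction fails with probability at most $8ke^{-K^2/2}$. If it succeeds, pick $x\in S_k$. The remainder $\sum_{j>k}\sigma_jg_j\cdot x$ is Gaussian with standard deviation $(3/4)^k$. Its modulus exceeds $K(3/4)^k$ with probability at most $2e^{-K^2/2}$.
\end{proof}

\begin{lemma}\label{l:thick}
Suppose every pair in $T$ has $d(x,y)\ge\kappa>0$, and $\gamma(E(T))\ge e^{-u}$ with $u\ge1$. Then the set $S$ of points occurring in $T$ has $w(S)\le C_\kappa u^{5/2}$.
\end{lemma}

\begin{proof}
We may assume that $T$ contains $(y,x)$ along with $(x,y)$. We first note that
\begin{equation}\label{e:trial}
\PP\big((b_1+g\cdot x)(b_2+g\cdot y)<0\big)\ge c\,d(x,y)\qquad\text{for }|b_1|\le2,\ b_2\in\RR .
\end{equation}
Indeed, let $\phi=\pi d(x,y)$ and $t=b_1+g\cdot x$. We can write $b_2+g\cdot y=b+t\cos\phi+t'\sin\phi$, where $b$ is a constant and $t'$ is standard normal and independent of $t$. By symmetry assume $b\le0$. The event then contains the sector $\{t>0,\ t\cos\phi+t'\sin\phi<0\}$, which has angle $\phi$. The density of $(t,t')$ is at least $c$ on the unit disk, and \eqref{e:trial} follows.

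We reveal a Gaussian vector $a$ at finer and finer scales, and make one attempt to enter a wedge at each scale. For $0<s\le1/2$ let
\[
\xi_j=\sqrt{1-s^2}\sum_{0\le i<j}s^ig_i,\qquad a=\lim_{j\to\infty}\xi_j .
\]
For $1\le j\le J$ let $(x_j,y_j)\in T$ minimize $|\xi_j\cdot x_j|$. Condition on $g_0,\dots,g_{j-1}$. If $|\xi_j\cdot x_j|\le s^j$, then $\xi_{j+1}\in W_{x_jy_j}$ with probability at least $c\kappa$, by \eqref{e:trial}. The conditional density of $\xi_{j+1}\cdot x_j$ is at most $s^{-j}/2$, and $(a-\xi_{j+1})\cdot x_j$ is an independent Gaussian of standard deviation $s^{j+1}$. So $\xi_{j+1}\cdot x_j$ and $a\cdot x_j$ differ in sign with probability at most $s$. The same holds for $y_j$. Each $\xi_j$ has covariance $(1-s^{2j})I$, and therefore
\[
\gamma(E(T))\le(1-c\kappa)^J+2Js+J\,\gamma\Big\{a:\min_{x\in S}|a\cdot x|>s^J\Big\}.
\]
Take $J=\lceil(u+2)/(c\kappa)\rceil$ and $s=e^{-u}/(8J)$. The first two terms are then at most $e^{-u}/4$ each, and $s^J\ge e^{-C_\kappa u^2}$. Take $K=\Lambda\sqrt u$ and $k=\lceil\Lambda u^2\rceil$, with $\Lambda$ large in terms of $\kappa$. If $w(S)\ge13Kk$, Lemma \ref{l:steer} bounds the third term by $e^{-u}/4$ as well. This contradicts $\gamma(E(T))\ge e^{-u}$.
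\end{proof}

\subsection*{Thin Wedges}
Consider a random $3\ell\times N$ matrix made of three blocks $A_1,A_2,A_3$ of $\ell$ rows. Call it \emph{rotatable} if its law is invariant under left multiplication by $O(3\ell)$. Let $A$ consist of the first two blocks. The \emph{trace} of a pair is $(Ax/|Ax|,Ay/|Ay|)$, when this is defined. The gap of the family of traces has measure
\[
p(A)=\gamma\{h\in\RR^{2\ell}:A^{\mathsf T}h\in E(T)\}.
\]
Call a pair \emph{flexible} if, with $s=\max(|A_1x|,|A_1y|)$,
\begin{enumerate}
\item[(i)] $A_1x\cdot A_1y<\frac12|A_1x|\,|A_1y|$;
\item[(ii)] $|A_2x|\le2s$ and $|A_2y|\le2s$;
\item[(iii)] $|A_3(x-y)|\le10^{-4}\min(|A_3x|,|A_3y|)$.
\end{enumerate}
Thus $A_1$ sees a wide angle between $x$ and $y$, while $A_3$ sees a narrow one. For a fixed pair with $d(x,y)\le\epsilon$ and a standard Gaussian $A_3$,
\begin{equation}\label{e:iii}
\PP(\text{(iii) fails})\to0\quad\text{as }\epsilon\to0,\text{ uniformly in $\ell$ and $N$}.
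\end{equation}
This follows from $\EE|A_3(x-y)|^2\le\pi^2\epsilon^2\ell$ and $\PP(|A_3x|\le t\sqrt\ell)\le Ct$.

\begin{lemma}\label{l:section}
There are absolute constants $\ell_0,c_0$ with the following property. Let $\ell\ge\ell_0$, let the matrix be rotatable, and suppose that $T$ contains a flexible pair with probability at least $1/10$. Then
\[
\PP\big(p(A)<\exp(-c_0\ell^{1/5})\big)\ge10^{-5}.
\]
\end{lemma}

\begin{proof}
Call a trace $(z,z')$ \emph{thick} if its angle is at least $10^{-5}$. Let $G(A)$ be the set of unit vectors $\alpha z+\beta z'$, where $(z,z')$ is a thick trace and $|\alpha|,|\beta|\le100$. Call $A$ \emph{unbalanced} if some vector in $G(A)$ has norm at most $1/10$ on one of the two blocks of coordinates. We bound the probability of this event in both directions.

\emph{Upper bound.} Fix $A$ with $p(A)\ge\exp(-c_0\ell^{1/5})$. Lemma \ref{l:thick}, applied to the thick traces, and \eqref{e:union} give $w(G(A))\le\sqrt\ell/4$ if $c_0$ is small. Let $\Gamma$ be an $\ell\times2\ell$ Gaussian matrix. By \eqref{e:Gordon} and Gaussian concentration, with probability at least $1-Ce^{-c\ell}$ we have $\|\Gamma\|\le3\sqrt\ell$, and $|\Gamma z|\ge\sqrt\ell/2$ on $G(A)$. Every vector in $G(A)$ then has a projection of norm at least $1/6$ on the row space of $\Gamma$, which is a uniformly random subspace. Now $G(OA)=OG(A)$ for $O\in O(2\ell)$, and $OA$ has the law of $A$. Averaging over $O$ gives
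\begin{equation}\label{e:unbal}
\PP(A\text{ is unbalanced})\le\PP\big(p(A)<\exp(-c_0\ell^{1/5})\big)+Ce^{-c\ell}.
\end{equation}

\emph{Lower bound.} Let $A(\theta)$ have the blocks $A_1$ and $A_2\cos\theta+A_3\sin\theta$. This process is stationary. Suppose that $(x,y)$ is flexible, and name the points so that $|A_1x|=s$. Write $A(\theta)x=U=(U_1,U_2)$, $A(\theta)y=V=(V_1,V_2)$ and $r=|A_3x|$. For $0\le\theta\le\pi/2$, conditions (i)--(iii) give
\[
|U_1-V_1|\ge0.8s,\quad \big||U_2|-r\sin\theta\big|\le2s\cos\theta,\quad|U_2-V_2|\le4s\cos\theta+10^{-4}r\sin\theta .
\]
Keeping only the mixed $2\times2$ minors in Lagrange's identity, we get
\begin{equation}\label{e:minor}
\begin{split}
|U||V|\sin\angle(U,V)&\ge|(U_1-V_1)\otimes U_2-U_1\otimes(U_2-V_2)|\\
&\ge0.8s|U_2|-s|U_2-V_2| .
\end{split}
\end{equation}

Suppose first that $r\ge40s$. Consider the angles with $20s\le r\sin\theta\le40s$. They fill at least half of $[0,\arcsin(40s/r)]$. For these angles $|U_2|\ge18s$, $|U_2-V_2|\le5s$ and $|U|,|V|\le50s$. The trace is thick by \eqref{e:minor}, and $|U_1|\le|U|/18$. So $A(\theta)$ is unbalanced.

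Suppose next that $r<40s$. Consider $\theta\in[\pi/2-10^{-3},\pi/2]$. Then $|U_2-V_2|\le s/100$ and $|U|,|V|\le50s$. If $|U_2|\ge s/4$, the trace is thick by \eqref{e:minor}. If $|U_2|<s/4$, it is thick because
\[
U\cdot V\le\tfrac12s|V_1|+\tfrac14s|V_2|\le\tfrac34|U||V|.
\]
Hence $(U-V)/|U-V|\in G(A(\theta))$. Its second block has norm at most $1/80$, so again $A(\theta)$ is unbalanced.

In both cases $A(\theta)$ is unbalanced on more than a fraction $6\cdot10^{-4}$ of some interval $[0,t]$. By \eqref{e:max}, $A$ is unbalanced with probability at least $6\cdot10^{-5}$. Comparing this with \eqref{e:unbal} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}(a)]
By \eqref{e:iii} there is an absolute $\epsilon_0$ such that (iii) holds with probability at least $0.9$ when $d(x,y)\le\epsilon_0$. Let $T'$ consist of the pairs with $d(x,y)>\epsilon_0$, and let $T''=T\setminus T'$. Both gaps contain $E(T)$. Lemma \ref{l:thick}, and \eqref{e:PV} with $\delta/2$, give $\PP(\zeta(T')>k)\le1/4$ for $k\ge C\delta^{-6}u^5$.

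Let $\ell\ge Cu^5$, and suppose that $\PP(\zeta(T'')>2\ell)>1/4$. Take $A_1,A_2,A_3$ standard Gaussian. If a wedge contains all rows of $A$, its pair satisfies (i) and (ii), possibly after exchanging $A_1$ and $A_2$. So some pair of $T''$ satisfies (i) and (ii) with probability at least $1/8$. Choose it as a function of $A$. Since $A_3$ is independent of $A$ and $0.9/8>1/10$, Lemma \ref{l:section} applies to $T''$.

On the other hand, a random section nearly preserves the measure of a set, in the spirit of \cite{KR}. Let $p=\gamma(E(T''))\ge e^{-u}$, so that $\EE\,p(A)=p$. Let $\rho$ be the inner product of two independent uniform points of $\Sph^{2\ell-1}$. The variable $\sqrt\ell\rho$ is subgaussian with an absolute constant, so \eqref{e:hyper} gives
\[
\EE\,p(A)^2\le\EE\,p^{2/(1+|\rho|)}\le p^2\,\EE e^{2u|\rho|}\le p^2(1+Cu/\sqrt\ell).
\]
Thus $\PP(p(A)<e^{-u}/2)\le Cu/\sqrt\ell$. This contradicts Lemma \ref{l:section} when $\ell/u^5$ is large enough.

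We conclude that $\PP(\zeta(T)>k)\le1/2$ for $k=\lceil C\delta^{-6}u^5\rceil$. By independence $\PP(\zeta(T)>jk)\le2^{-j}$. Take $j=\lceil2u\rceil$.
\end{proof}

Part (b) concerns events of exponentially small probability. After conditioning on such an event the rows are no longer Gaussian, and we must show that they still visit the gap. The next lemma does this. It is a weak, dimension-free form of Maxwell's characterization of the Gaussian law, and adapts the classical argument by collision invariants. See \cite{Ch} for a stability theorem in fixed dimension.

\begin{lemma}\label{l:maxwell}
For all $D,p>0$ there is $p'>0$ with the following property. Suppose that $D(\nu\|\gamma)\le D$, and that each rotation
\[
(a,b)\mapsto(a\cos\theta+b\sin\theta,\ b\cos\theta-a\sin\theta)
\]
moves $\nu\otimes\nu$ by at most $p'$ in total variation. Then $\gamma(E)\ge p$ implies $\nu(E)\ge p'$.
\end{lemma}

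\begin{proof}
Otherwise there is a sequence of measures $\nu=h\gamma$ and sets $E$, in varying dimensions, with $\gamma(E)\ge p$, along which $\nu(E)$ and the total variation errors tend to $0$. All limits below are along this sequence, with $t>0$ fixed.

\emph{Step 1: $h$ is close to $\mathcal P_th$.} Let $|\varphi|\le1$ and $\chi=\varphi-\mathcal P_t\varphi$. Let $\bar\chi(a,b)$ be the average of $\chi(a\cos\theta+b\sin\theta)$ over $\theta\in[0,2\pi]$. The average of $\cos^j\theta$ lies in $[0,j^{-1/2}]$, so the Hermite expansion gives
\[
\|\bar\chi\|_{L^2(\gamma\otimes\gamma)}^2\le\sup_{j\ge1}(1-e^{-jt})^2j^{-1/2}\le\sqrt t .
\]
By approximate invariance,
\[
\int\varphi\,(h-\mathcal P_th)\,d\gamma=\int\chi\,d\nu=\int\bar\chi\,d(\nu\otimes\nu)+o(1).
\]
We have $|\bar\chi|\le2$, and the set $\{|\bar\chi|>t^{1/8}\}$ has Gaussian measure at most $t^{1/4}$. Applying \eqref{e:entropy} to $\nu\otimes\nu$ yields
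\begin{equation}\label{e:stable}
\|h-\mathcal P_th\|_1\le\omega(t)+o(1),
\end{equation}
where $\omega$ depends only on $D$, and $\omega(t)\to0$ as $t\to0$.

\emph{Step 2: $\psi=\ln\mathcal P_th$ is nearly quadratic.} By \eqref{e:entropy} there is $\Lambda=\Lambda(D)\ge1$ with $\nu(h>\Lambda)\le1/4$. Since $\nu(h<1/2)\le1/2$,
\begin{equation}\label{e:bulk}
\gamma(1/2\le h\le\Lambda)\ge\beta:=1/(4\Lambda).
\end{equation}
Borell's inequality now bounds $\int e^{-r\psi}d\gamma$ for $r=\tanh t$. Also $\int e^\psi d\gamma=1$. So $\psi$ is bounded in $L^4(\gamma)$ along the sequence.

The Ornstein-Uhlenbeck operator in the variables $(a,b)$ commutes with rotations and contracts $L^1$. Hence a rotation changes $e^{\psi(a)+\psi(b)}$ by $o(1)$ in $L^1(\gamma\otimes\gamma)$. Together with the $L^4$ bound, this shows that
\[
\psi(a)+\psi(b)-\psi\Big(\frac{a+b}{\sqrt2}\Big)-\psi\Big(\frac{b-a}{\sqrt2}\Big)\to0
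\]
in probability, and then in $L^2(\gamma\otimes\gamma)$. Integrate in $b$. The Hermite component of $\psi$ of degree $j\ge1$ appears with the factor $1-(1+(-1)^j)2^{-j/2}$, which is at least $1/2$ for $j\ge3$. So $\|\psi-\psi_{\le2}\|_2\to0$, where $\psi_{\le2}$ is the part of degree at most $2$.

\emph{Step 3: a bound independent of $t$.} Let $\omega(t)\le\beta/16$. By \eqref{e:stable}, eventually $\gamma(|h-\mathcal P_th|>1/4)\le\beta/2$. By \eqref{e:bulk}, we then have $|\psi|\le\ln(4\Lambda)$ on a set of measure at least $\beta/2$. So eventually $|\psi_{\le2}|\le1+\ln(4\Lambda)$ on a set of measure at least $\beta/4$. The Carbery-Wright inequality bounds $\|\psi_{\le2}\|_2$, and so eventually $\|\psi\|_2\le R$, where $R$ depends only on $D$. By Chebyshev's inequality,
\[
\nu(E)\ge\int_Ee^\psi\,d\gamma-\omega(t)-o(1)\ge\frac p2e^{-R\sqrt{2/p}}-\omega(t)-o(1).
\]
For small $t$ this contradicts $\nu(E)\to0$.
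\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}(b)]
Let $D=8\ln(1/q)$, and take $p'$ from Lemma \ref{l:maxwell}. Fix $\ell$, larger than a suitable absolute constant, with
\begin{equation}\label{e:ell}
\exp(-c_0\ell^{1/5})\le p'/4,\qquad4/(\ell p')<10^{-5}.
\end{equation}
Suppose there is a sequence of counterexamples with $\epsilon\to0$, and hence $k\to\infty$.

Let $\Gamma$ be a $k\times N$ Gaussian matrix conditioned on the event that $\Gamma x\cdot\Gamma y<0$ for some pair in $T$. This event has probability at least $\PP(\zeta(T)>k)>q^k$, and it is invariant under $O(k)$. The first such pair, in a fixed ordering of $T$, is invariant as well. So, given $\Gamma^{\mathsf T}\Gamma$, the vectors $\Gamma x,\Gamma y$ are a uniformly rotated pair with an obtuse angle. By the linear Johnson-Lindenstrauss lemma \cite{DG}, a given block of $\ell$ coordinates multiplies the lengths of their two directions, and of the difference of these directions, by $(1\pm0.01)\sqrt{\ell/k}$, with probability at least $1-Ce^{-c\ell}$. Hence, for any two given blocks $A_1,A_2$ of $\ell$ rows of $\Gamma$, some pair satisfies (i) and (ii) with probability at least $0.99$.

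We next make the rows nearly independent by conditioning on some of them, as in \cite{Mo,RT}. Let $\nu_j$ be the conditional law of row $j+1$ given the first $j$ rows, and let $D_j=\EE D(\nu_j\|\gamma)$. The chain rule gives $\sum_{j<k}D_j\le k\ln(1/q)$. By exchangeability and convexity, $D_j$ is nondecreasing. So $D_j\le D/4$ for $j\le k/2$, and some $j\le k/2-3\ell$ has $D_{j+3\ell}-D_j=o(1)$. Given the first $j$ rows, the relative entropy of the next $3\ell$ rows with respect to $\nu_j^{\otimes3\ell}$ has mean
\[
\sum_{0\le i<3\ell}(D_{j+i}-D_j)=o(1).
\]
Let $A_1,A_2,A_3$ be these $3\ell$ rows. By the inequalities of Markov and Pinsker, we can fix the first $j$ rows so that the conditional law satisfies the following, with $\nu=\nu_j$:
\begin{itemize}
\item $D(\nu\|\gamma)\le D$;
\item the law of $(A_1,A_2,A_3)$ is within $o(1)$ of $\nu^{\otimes3\ell}$ in total variation;
\item some pair satisfies (i) and (ii) with probability at least $1/2$.
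\end{itemize}
This conditional law is still rotatable. In particular $\nu\otimes\nu$ is within $o(1)$ of a rotation invariant law, and Lemma \ref{l:maxwell} gives $\nu(E(T))\ge p'$ eventually.

Choose the pair satisfying (i) and (ii) as a function of $A$. Under $\nu^{\otimes3\ell}$ the block $A_3$ is independent of it, and has relative entropy at most $\ell D$. By \eqref{e:iii} and \eqref{e:entropy}, condition (iii) fails with probability $o(1)$. So Lemma \ref{l:section} applies, and gives $\PP(p(A)<p'/4)\ge10^{-5}$.

Finally, let $\phi(A)$ be the fraction of the rows of $A$ that lie in $E(T)$. The average of $\phi(OA)$ over $O\in O(2\ell)$ is $p(A)$. So if $p(A)<p'/4$, then $\phi(OA)<p'/2$ for at least half of all $O$. By rotatability, and Chebyshev's inequality under $\nu^{\otimes2\ell}$,
\[
\PP(p(A)<p'/4)\le2\,\PP(\phi(A)<p'/2)\le4/(\ell p')+o(1).
\]
This contradicts \eqref{e:ell}.
\end{proof}

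\section{A Phase Transition in the One-to-One Property}\label{s:11}

Let $\X$ be a finite set whose points are at distance at least $\delta$ from each other, and let $T=\{(x,-y):x\ne y\in\X\}$. Then $\zeta(T)$ is the first $m$ for which $\B_m$ is one-to-one. We show that every lifetime of this kind is concentrated.

\begin{theorem}\label{t:11}
If every pair in $T$ has $d(x,y)\le1-\delta$, then $\operatorname{Var}\zeta(T)\le C\delta^{-12}\lambda(T)$, and
\[
\PP(\zeta(T)>k)\le\exp(-c\delta^{12}k)\qquad\text{for all integers }k\ge2\lambda(T).
\]
\end{theorem}

The point is that one row has a bounded effect on the mean lifetime.

\begin{lemma}\label{l:onerow}
For such a family, a standard Gaussian vector $a$, and $r\ge1$,
\[
\|\lambda(T)-\lambda(T(a))\|_r\le C\delta^{-6}r^6 .
\]
\end{lemma}

\begin{proof}
Run $T$ and $T(a)$ with the same rows $a_1,a_2,\dots$, independent of $a$. Let $Y=\zeta(T)-\zeta(T(a))\ge0$. Given $u\ge1$, let $\sigma$ be the first $k\ge0$ with $\gamma(E(T_k))\ge e^{-u}$.

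If $\sigma\ge1$, the gap of $T_{\sigma-1}$ has measure less than $e^{-u}$. So, except with probability $e^{-u}$, some wedge of $T_{\sigma-1}$ contains $a$, and then $\zeta(T(a))\ge\sigma$. This inequality is trivial if $\sigma=0$. Since $\sigma$ is a stopping time, Theorem \ref{t:gap}(a) applied to $T_\sigma$ gives $\zeta(T)\le\sigma+C\delta^{-6}u^6$, except with probability $e^{-u}$. Hence $\PP(Y>C\delta^{-6}u^6)\le2e^{-u}$, and $\|Y\|_r\le C\delta^{-6}r^6$. It remains to note that $\lambda(T)-\lambda(T(a))=\EE[Y\mid a]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:11}]
Write $\zeta=\zeta(T)$. Its Doob martingale is $\lambda(T_k)+\min(k,\zeta)$. The increment from $k$ to $k+1$ vanishes if $\zeta\le k$, and otherwise equals $1-(\lambda(T_k)-\lambda(T_{k+1}))$. It is at most $1$, and by Lemma \ref{l:onerow} its conditional variance is at most $C\delta^{-12}\mathbf 1_{\zeta>k}$. Summing over $k$ bounds the variance. If $\zeta>k\ge2\lambda(T)$, the martingale has risen by at least $k/2$ in $k$ steps, so Freedman's inequality gives the tail bound.
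\end{proof}

\section{A Uniform Bound for Blocks of Measurements}\label{s:block}

The lifetime measures the ability of a family to capture all of the rows. A failure of the RIP only needs it to capture too many. We show that the first ability controls the second. Call a block of $L$ rows \emph{heavy} for $(x,y)$ if at least $(d(x,y)+\delta/2)L$ of them lie in $W_{xy}$.

\begin{theorem}\label{t:block}
For every $\delta\in(0,1)$ there are $\alpha>0$ and an integer $L$, with $e^{-\delta^2L/2}\le\alpha/4$, such that the following holds. Let every pair in $T$ have $d(x,y)\le1-\delta$. Take $k\ge C_\delta(1+\lambda(T))$ independent blocks of $L$ rows. Then
\[
\PP\big(\text{some pair in $T$ has at least $(1-\alpha)k$ heavy blocks}\big)\le e^{-8\alpha^2k}.
\]
\end{theorem}

We first compare one block with one row.

\begin{lemma}\label{l:swap}
Let $\alpha,\delta\in(0,1)$. For all $L\ge L_0(\alpha,\delta)$ and every family $T$,
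\[
\PP(\text{a block is heavy for some pair in }T)\le\PP(\text{a row lies in some wedge of }T)+\alpha .
\]
\end{lemma}

\begin{proof}
This is trivial if $\gamma(E(T))\le\alpha$. Otherwise we show that the left side is at most $\alpha$. Take $\epsilon$ from Theorem \ref{t:gap}(b), with $p=\alpha$ and $q=4^{-2/\delta}$. A heavy block has at least $\delta L/2$ rows in one wedge. By a union bound over subsets of the block, the pairs with $d(x,y)\le\epsilon$ contribute at most $2^Lq^{\delta L/2}=2^{-L}$ when $L$ is large. By Lemma \ref{l:thick}, the points of the remaining pairs form a set of width at most $C_{\alpha,\delta}$. By \eqref{e:PV} with $\delta/4$, these pairs contribute at most $2e^{-c\delta^2L}$ when $L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:block}]
Assume $T\ne\emptyset$. Let $Z$ be the largest number of the rows $a_1,\dots,a_k$ in one wedge of $T$. Let $\alpha\le1/16$ and $k'=\lceil(1-8\alpha)k\rceil$. Then $k'\ge k/2\ge2\lambda(T)$, and Theorem \ref{t:11} gives
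\[
\PP(Z\ge k')\le\binom k{k'}e^{-c\delta^{12}k/2}\le e^{-c\delta^{12}k/4}\le\tfrac12 ,
\]
once $\alpha$ is small and $C_\delta$ is large, in terms of $\delta$. Fix such an $\alpha$. Then $\EE Z\le(1-4\alpha)k$. Choose $L\ge L_0(\alpha,\delta)$ with $e^{-\delta^2L/2}\le\alpha/4$.

Let $Z'$ be the largest number of heavy blocks of one pair. We pass from $Z'$ to $Z$ by replacing the blocks with single rows, one at a time. A pair scores one point for each heavy block and one for each single row in its wedge. Condition on all items except the one being replaced, and let $T^*$ be the set of pairs with the highest score on these items. Scores are integers, so the remaining item raises the maximum by $1$ if it gives a point to a pair in $T^*$, and leaves it unchanged otherwise. By Lemma \ref{l:swap} applied to $T^*$, each replacement lowers the expected maximum by at most $\alpha$. Hence
\[
\EE Z'\le\EE Z+\alpha k\le(1-3\alpha)k .
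\]
One block changes $Z'$ by at most $1$, so the bounded differences inequality \cite{BLM} finishes the proof.
\end{proof}

\section{A Phase Transition for the Restricted Isometry Property}\label{s:rip}

We state the main theorem in a form that covers several properties at once. A \emph{$\delta$-test} is a triple $(x,y,I)$. Here $x,y$ are unit vectors, and $I$ is a nonempty interval $[\tau,1]$ or $(\tau,1]$ with $\tau\ge d(x,y)+\delta$. In particular $d(x,y)\le1-\delta$. The test is \emph{violated at time $m$} if $d_H(\B_mx,\B_my)\in I$.

Replacing $y$ by $-y$ replaces both distances by their complements to $1$. So each of the following properties says that no test in some collection is violated.
\begin{itemize}
\item The $\delta$-RIP on $\X$. Use the tests $(x,\pm y,(d(x,\pm y)+\delta,1])$ with $x,y\in\X$ and a nonempty interval.
\item Uniform recovery: signals in $\X$ with the same bits are at distance less than $\delta$. Use $(x,-y,\{1\})$ with $d(x,y)\ge\delta$. This is the small cells property of \cite{BL}, and it includes the one-to-one property of \S\ref{s:11}.
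\item Robust recovery: signals in $\X$ with $d_H(\B_mx,\B_my)\le\rho$ are at distance less than $\rho+\delta$. Use $(x,-y,[1-\rho,1])$ with $d(x,y)\ge\rho+\delta$.
\end{itemize}

\begin{theorem}\label{t:main}
Fix $0<\delta<1$. Let $\mathcal F$ be any collection of $\delta$-tests in any dimension, and let $P(m)$ be the probability that none is violated at time $m$. Let $m_*$ be the least $m\ge1$ with $P(m)\ge1/2$. For $u\ge1$ put
\[
\Delta=C_\delta\big(\sqrt{m_*u}+u^7\big).
\]
Then $P(m)\le e^{-u}$ for every $1\le m\le m_*-\Delta$. Moreover, with probability at least $1-e^{-u}$, no test is violated at any time $m\ge m_*+\Delta$.
\end{theorem}

The number $m_*$ is finite by \eqref{e:PV}. Both assertions come from the next lemma.

\begin{lemma}\label{l:boost}
Let $m\ge1$, $u\ge1$ and $P(m)\ge e^{-u}$. With probability at least $1-e^{-u}$, no test is violated at any time $n\ge m+C_\delta(\sqrt{mu}+u^7)$.
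\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many tests.} Let $\Omega_n$ be the set of $n\times N$ matrices that violate some test with no ties at its two points. It is a union of open sets, so one countable subcollection of $\mathcal F$ gives the same $\Omega_n$ for every $n$. Suppose a matrix violates $(x,y,I)$ with ties. The matrices that give $x$ and $y$ the same bits as it does, without ties, form an open convex subset of $\Omega_n$. This subset is nonempty, by our rule for antipodal points, and the matrix lies in its closure. So $\Omega_n$ has positive lower density at the matrix. By Lebesgue's density theorem, such matrices outside $\Omega_n$ form a null set.

We may therefore take $\mathcal F$ countable and ignore ties. The hypothesis passes to finite subcollections, and the conclusion passes to their increasing union. So assume that $\mathcal F$ is finite. For a set of tests, $\lambda$ will refer to the family of its pairs.

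\emph{Step 2: the mean lifetime of the violated tests is concentrated.} Let $\mathcal V$ be the set of tests violated at time $m$, and let $\Psi=\lambda(\mathcal V)$. This is a function of $a_1,\dots,a_m$. For $i\le m$, let $\mathcal V^i$ be the set of tests that would be violated at time $m$ if row $i$ were counted as lying in every wedge. It does not depend on $a_i$, and
\[
\mathcal V^i(a_i)\subset\mathcal V\subset\mathcal V^i .
\]
Put $Y_i=\lambda(\mathcal V^i)-\Psi\ge0$, and let $\EE_i$ denote integration in $a_i$ alone. Lemma \ref{l:onerow} gives $\EE_iY_i^r\le(C_\delta r^6)^r$ for all $r\ge1$. The martingale differences of $\Psi$ are
\[
\Delta_i=\EE[\EE_iY_i-Y_i\mid a_1,\dots,a_i].
\]
So they satisfy the same bounds, with a larger $C_\delta$, conditionally on $a_1,\dots,a_{i-1}$. Let $r=u+5$. Using moments of order $r+\ln m$, we see that $\max_i|\Delta_i|$ and $\max_iY_i$ have $L^r$ norm at most $C_\delta(r+\ln m)^6$. Note that $r(r+\ln m)^6\le C(r^7+\sqrt m)$. By \eqref{e:Pinelis} and Markov's inequality, there is $R=C_\delta(\sqrt{mu}+u^7)$ with
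\[
\PP(|\Psi-\EE\Psi|>R)\le e^{-r},\qquad\PP\big(\max_iY_i>R\big)\le e^{-r}.
\]
Since $\PP(\Psi=0)=P(m)>e^{-r}$, we must have $\EE\Psi\le R$. So, except with probability $2e^{-r}$, we have $\lambda(\mathcal V^i)\le3R$ for every $i\le m$.

\emph{Step 3: these tests do not have many heavy blocks later.} Take $\alpha$ and $L$ from Theorem \ref{t:block}, and let $k=\lceil C_\delta R\rceil$ with $C_\delta$ large. Split the rows $m+1,\dots,m+kL$ into $k$ blocks. Let $\mathcal E$ be the event that some test in $\bigcup_i\mathcal V^i$ has at least $(1-\alpha)k$ heavy blocks. The blocks are independent of the sets $\mathcal V^i$, so Step 2 and Theorem \ref{t:block} give
\[
\PP(\mathcal E)\le2e^{-r}+me^{-8\alpha^2k}\le3e^{-r}.
\]

\emph{Step 4: a late violation makes $\mathcal E$ likely.} Let $n^*$ be the last time at which a test is violated, or $0$ if there is none. It is finite by the law of large numbers. Fix $n\ge m+kL$. Condition on the event $n^*=n$, on the first test $(x,y,I)$ violated at time $n$ in a fixed ordering of $\mathcal F$, and on the fraction $\phi\in I$ of the first $n$ rows that lie in $W_{xy}$. All of these are invariant under permutations of the first $n$ rows. So the indices of the rows in $W_{xy}$ form a uniformly random subset of size $\phi n$.

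Let $H$ be the number of these indices that are at most $m$. By \eqref{e:hypergeo}, $H+1>\phi m$ with probability at least $1/2$. In that case the test lies in some $\mathcal V^i$. Indeed, if $H=m$ it lies in $\mathcal V$, and otherwise we can take any $i\le m$ with $a_i\notin W_{xy}$.

Since $\phi\ge d(x,y)+\delta$, \eqref{e:hypergeo} also shows that each block fails to be heavy with probability at most $e^{-\delta^2L/2}\le\alpha/4$. By Markov's inequality, at least $(1-\alpha)k$ blocks are heavy with probability at least $3/4$. So $\mathcal E$ has conditional probability at least $1/4$, and
\[
\PP(n^*\ge m+kL)\le4\,\PP(\mathcal E)\le12e^{-u-5}\le e^{-u}.\qedhere
\]
\end{proof}

\noindent\textbf{Solving for $m$.} We have $P(m_*)\ge1/2\ge e^{-u}$, so Lemma \ref{l:boost} at $m=m_*$ gives the second assertion of Theorem \ref{t:main}. For the first, suppose that $m\le m_*$ and $P(m)>e^{-u}$. The lemma gives $P(n)\ge1-e^{-1}>1/2$ for every integer $n\ge m+C_\delta(\sqrt{mu}+u^7)$. Hence
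\[
m_*\le m+C_\delta(\sqrt{m_*u}+u^7)+1 .
\]
After enlarging the constant, this says that $m>m_*-\Delta$. Theorem \ref{t:main} is proved. \qed

\section{The Width and Location of the Transition}\label{s:opt}

For orthogonal vectors the window is much narrower than $\sqrt{m_*}$ \cite{BKS}. For caps it has exactly this order, with a Gaussian profile. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:cap}
Fix $0<\delta<1$. There are $\sigma_\delta>0$ and spherical caps $\X_M$ such that, for every $t\in\RR$,
\[
P_{\rm RIP}\big(\lfloor M+t\sqrt M\rfloor\big)\to\Phi(t/\sigma_\delta)\qquad\text{as }M\to\infty .
\]
\end{theorem}

By Theorem \ref{t:main}, these caps have $m_*=M+O_\delta(\sqrt M)$. So neither power in $\sqrt{m_*u}$ can be lowered.

\begin{proof}
Let $\xi$ be standard normal, and define $b$ by $\PP(\xi^2\le b)=\delta$. Put
\[
\mu=\EE\,\xi^2\mathbf 1_{\xi^2\le b},\qquad\sigma^2=\operatorname{Var}\min(\xi^2,b),\qquad2R^2=\mu M .
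\]
Let $\X$ be the cap of directions of the vectors $(1,v)$, with $v\in\RR^{N-1}$ and $|v|\le R/\sqrt N$. Write $a_i=(\xi_i,g_i)$. The bits of a point are the signs of $\xi_i+z_i$, where $z=(g_i\cdot v)_{i\le m}$. Fix $m$ and $M$, and let $N\to\infty$. The diameter of $\X$ tends to $0$. The vectors $z$ fill a centered ellipsoid in $\RR^m$ whose semiaxes all tend to $R$ in probability.

Let $k=\lfloor\delta m\rfloor+1$. Once the diameter is less than $\min(\delta,k/m-\delta)$, the RIP fails exactly when two bit strings differ in at least $k$ places. Let $S_m$ be the sum of the $k$ smallest $\xi_i^2$, and let $b_m$ be the largest term of this sum.

At each place where two strings differ, one of them has $|z_i|\ge|\xi_i|$. So failure implies $S_m\le2R^2+o(1)$. Conversely, the $k$ smallest terms can be split into two groups, each with sum at most $(S_m+b_m)/2$. Suppose that $S_m+b_m<2R^2-o(1)$. Then for each group there is a $z$ that reverses exactly the signs in that group, so the RIP fails. We can therefore choose $N=N(M)$ so large that, for all $m\le2M$,
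\[
\PP(S_m>\mu M)-1/M\le P_{\rm RIP}(m)\le\PP(S_m+b_m\ge\mu M)+1/M .
\]
As $m\to\infty$, we have $b_m\to b$ in probability. By the central limit theorem for trimmed sums \cite{St}, $(S_m-\mu m)/\sqrt m$ converges in law to a centered Gaussian of variance $\sigma^2$. This gives the result with $\sigma_\delta=\sigma/\mu$.
\end{proof}

Finally, we express the size of $m_*$ in terms of the set.

\begin{theorem}\label{t:loc}
For $0<\delta<1/2$, the critical number for the $\delta$-RIP on $\X$ satisfies
\[
c_\delta\,w(\X)^2\le m_*\le C_\delta(1+w(\X)^2).
\]
Thus, for fixed $u$, the window in Theorem \ref{t:main} is a fraction $O_\delta(1/w(\X))$ of $m_*$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{e:PV}. Let $m=m_*$. Some realization of $\B_m$ is a $\delta$-RIP, and its fibers split $\X$ into at most $2^m$ sets of diameter at most $\delta$. Let $S$ be a finite subset of one of them, with $w=w(S)>0$.

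Take new rows, put $g=m^{-1/2}\sum_{i\le m}a_i$, and let $x^\pm$ maximize $\pm g\cdot x$ on $S$. The vector $a_i-g/\sqrt m$ is independent of $g$ and has covariance at most the identity. By Chebyshev's inequality,
\[
\PP(\pm a_i\cdot x^\pm\le0)\le\PP(\pm g\cdot x^\pm\le w/2)+4m/w^2\le8m/w^2 .
\]
So the expected fraction of places where $\B_mx^+$ and $\B_mx^-$ agree is at most $16m/w^2$. With probability at least $1/2$ the RIP holds, and then this fraction is at least $1-2\delta$. Hence $w^2\le32m/(1-2\delta)$, and \eqref{e:union} gives $w(\X)\le C_\delta\sqrt m$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Ald} D. Aldous, Threshold limits for cover times, \emph{J. Theoret. Probab.} 4 (1991).
\bibitem{Alt} D. Altschuler, Zero-one laws for random feasibility problems, arXiv:2309.13133.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).
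\bibitem{BKS} A. Bah, B. Kagy and E. Smith, Phase transition in the one-bit Johnson-Lindenstrauss lemma, arXiv:1903.02123.
\bibitem{BL} D. Bilyk and M. Lacey, Random tessellations, restricted isometric embeddings, and one bit sensing, arXiv:1512.06697.
\bibitem{Bo} C. Borell, Positivity improving operators and hypercontractivity, \emph{Math. Z.} 180 (1982).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford, 2013.
\bibitem{BB} P. Boufounos and R. Baraniuk, 1-bit compressive sensing, \emph{Proc. CISS} (2008).
\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$, \emph{Math. Res. Lett.} 8 (2001).
\bibitem{Ch} M. Christ, On nearly radial product functions, arXiv:1506.00155.
\bibitem{DG} S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, \emph{Random Structures Algorithms} 22 (2003).
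\bibitem{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk, Sharp estimates on random hyperplane tessellations, \emph{SIAM J. Math. Data Sci.} 4 (2022).
\bibitem{DS} S. Dirksen and N. Strachan, A resolution of the Gaussian hyperplane tessellation conjecture on the sphere, arXiv:2508.05194.
\bibitem{Fr} D. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).
\bibitem{Go} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$, \emph{Lecture Notes in Math.} 1317 (1988).
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{JLBB} L. Jacques, J. Laska, P. Boufounos and R. Baraniuk, Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{JS} K. Jogdeo and S. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, \emph{Ann. Math. Statist.} 39 (1968).
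\bibitem{KR} B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, \emph{Proc. STOC} (2011).
\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.
\bibitem{Mo} A. Montanari, Estimating random variables from random sparse observations, \emph{European Trans. Telecommun.} 19 (2008).
\bibitem{NS} S. Nakajima and N. Sun, Sharp threshold sequence and universality for Ising perceptron models, \emph{Proc. SODA} (2023).
\bibitem{Ne} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973).
\bibitem{OR} S. Oymak and B. Recht, Near-optimal bounds for binary embeddings of arbitrary sets, arXiv:1512.04433.
\bibitem{Pi} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994).
\bibitem{PV} Y. Plan and R. Vershynin, Dimension reduction by random hyperplane tessellations, \emph{Discrete Comput. Geom.} 51 (2014).
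\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA} (2012).
\bibitem{St} S. Stigler, The asymptotic distribution of the trimmed mean, \emph{Ann. Statist.} 1 (1973).
\bibitem{Ta} M. Talagrand, Self-averaging and the space of interactions in neural networks, \emph{Random Structures Algorithms} 14 (1999).
\bibitem{VM} V. Vatutin and V. Mikhailov, Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles, \emph{Theory Probab. Appl.} 27 (1982).
\bibitem{Xu} C. Xu, Sharp threshold for the Ising perceptron model, \emph{Ann. Probab.} 49 (2021).
\end{thebibliography}

\end{document}
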